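\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hi}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\la}{\lambda}
\newcommand{\be}{\beta}
\newcommand{\ga}{\gamma}
\newcommand{\ep}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\rank}{rank}

\title{Exact limits of the forward-backward-forward method for\\
piecewise affine bilevel equilibrium problems on polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast the penalty may grow in the forward-backward-forward (FBF) algorithm for monotone piecewise affine bilevel equilibrium problems on compact polytopes. We assume that the penalties $\be_n$ increase to infinity and that the steps $\la_n$ satisfy $\sup_n\la_n\be_nL<1$, where the lower-level operator is $L$-Lipschitz. Let $r$ be even. The iterates converge to a solution of every such problem whose upper-level pieces have skew parts of rank at most $r$ if and only if $\sum\la_n=\sum\la_n^2\be_n^{2-r}=\infty$. The supremum of the exponents $b$ for which the last-iterate error can be made $O(n^{-b})$ throughout this class is $1/\max\{r,1\}$. Further, the integral form of the criterion holds for the FBF dynamical system. All lower bounds come from problems with bilinear saddle point constraints on cubes.
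\end{abstract}

\section{Introduction}

Throughout, $K$ is a non-empty closed convex set in a real Hilbert space $\hi$. The equilibria of a bifunction $f:K\times K\to\R$ form the set $S_f=\{x\in K: f(x,y)\ge0,\ \forall y\in K\}$. A second bifunction $g$ selects among them through the bilevel equilibrium problem (BEP)
\begin{equation}\label{bep}
\text{find } x\in S_f \text{ with } g(x,y)\ge 0,\quad\forall y\in S_f,
\end{equation}
whose solution set we call $S$. We take $f(x,y)=\langle Bx,y-x\rangle$ with $B$ monotone and $L$-Lipschitz. The model case is the selection of a saddle point of a bilinear game.

Moudafi \cite{Mou} treated \eqref{bep} by a proximal method. Attouch and Czarnecki \cite{AC} introduced a geometric summability condition that underlies most later analyses of penalty schemes. Under a condition of this kind, Bo\c{t} and Csetnek \cite{BC} proved that the averages generated by a penalized form of Tseng's method \cite{Tse} converge weakly, and that the iterates converge when the upper level is strongly monotone. For a merely monotone upper level, Lampariello et al.\ \cite{LPS}, Samadi and Yousefian \cite{SY}, Cortild et al.\ \cite{CMS} and Dvurechensky et al.\ \cite{DMSS} also work with averages. For instance, a penalty of order $n^a$ gives gap bounds $O(n^{-a})$ and $O(n^{a-1})$ on the two levels in every dimension \cite{DMSS}. Bo\c{t} et al.\ \cite{BCH} consider convex upper-level objectives.

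Mittal, Gautam and Vetrivel \cite{MGV} aim at convergence without averaging. With $J^g_\la$ the resolvent of $g$, their forward-backward-forward (FBF) algorithm is
\begin{equation}\label{fbf}
y_n=J^g_{\la_n}(x_n-\la_n\be_nBx_n),\qquad
x_{n+1}=y_n+\la_n\be_n(Bx_n-By_n).
\end{equation}
They also study its continuous version, which builds on Banert and Bo\c{t} \cite{BB}, and they apply \eqref{fbf} to bilinear saddle point constraints.

Their convergence theorem leaves the choice of parameters open, for two reasons. First, it requires $\limsup\la_n\be_n<1/L$, $\liminf\la_n>0$ and $\be_n\to\infty$, which cannot hold together. Second, its geometric condition reads
\[
\sum_n\la_n\be_n\sup_{y\in K}\big\{f(y,u)+\langle 2p/\be_n,y-u\rangle\big\}<\infty,
\quad\forall u\in S_f,\ p\in N_{S_f}(u).
\]
If a non-trivial bilinear game has a saddle point $u$ in the interior of $K$, then $f(\cdot,u)=0$ and the condition forces $\sum\la_n<\infty$. We therefore drop both the geometric condition and the lower bound on $\la_n$, and ask which parameters work.

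We answer this for monotone piecewise affine data on compact polytopes, when $\be_n$ is non-decreasing and unbounded and $\sup\la_n\be_nL<1$. Let the even number $r$ bound the rank of the skew part of each piece of the upper-level operator. Then \eqref{fbf} converges to a solution of every such problem if and only if
\begin{equation}\label{crit}
\sum_n\la_n=\infty\qquad\text{and}\qquad\sum_n\la_n^2\be_n^{2-r}=\infty .
\end{equation}
Moreover, the error of the last iterate can be made $O(n^{-b})$ on all these problems if $b<1/\max\{r,1\}$, and cannot if $b>1/\max\{r,1\}$. Constants may depend on the problem, and we do not decide the borderline exponent. In even dimension $d$, the best exponent is thus $1/d$. The obstruction is a slow rotation, which may take place inside $S$. So the lower bounds concern convergence of \eqref{fbf} to a point, and do not conflict with the gap bounds for averages.

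The closest earlier criterion is due to Br\'ezis and Lions \cite{BL}. They showed that the proximal point method for one maximal monotone operator with a zero converges weakly if $\sum\la_n^2=\infty$, and a planar rotation shows that this is sharp. Their condition is \eqref{crit} with $r=2$. We are not aware of an earlier result in which the permissible growth of the penalty depends on a rank or on the dimension.

Our proof uses the limits of the penalized operator at successive scales, in the spirit of developments by $\Gamma$-convergence \cite{AB}. Its main new step shows that these limits are subdifferentials beyond the order $r/2$. We also borrow the comparison with a path of finite length from Attouch and Cominetti \cite{ACo}, and the doubling of the time variable from B\'enilan \cite{Ben}. The matrix in our main example is a skew-symmetric form of the alternating chain of Su, Schrieffer and Heeger \cite{SSH}, whose exponentially small pair of eigenvalues is well known in physics.

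Section \ref{sec2} fixes the class of problems and recalls some tools. Section \ref{sec3} proves convergence and the rate for the algorithm, and Section \ref{sec4} proves convergence for the dynamical system. Section \ref{sec5} constructs the bilinear problems that give the matching lower bounds.

\section{Preliminaries}\label{sec2}

Except in Corollary \ref{cor:l2}, $\hi=\R^d$ for some $d$. We fix $L>0$ and an even integer $r\ge0$. A real matrix $P$ is called monotone if $P+P^T$ is positive semidefinite.

\begin{definition}
A map $\R^d\to\R^d$ is \emph{piecewise affine} if it is affine on each of finitely many closed polyhedra that have non-empty interior and cover $\R^d$. The corresponding affine maps are its \emph{pieces}.
\end{definition}

Such a map is Lipschitz. If it is monotone, so are the linear parts of its pieces.

\begin{definition}
The class $\cP_r$ consists of the problems \eqref{bep}, in any finite dimension, with
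\[
f(x,y)=\langle Bx,y-x\rangle,\qquad g(x,y)=\langle Ax,y-x\rangle+\varphi(y)-\varphi(x),
\]
such that
\begin{enumerate}
\item[(i)] $K$ is a compact convex polytope and $\varphi$ is a maximum of finitely many affine functions;
\item[(ii)] $A$ and $B$ are monotone and piecewise affine, and $B$ is $L$-Lipschitz;
\item[(iii)] the linear part $Q$ of each piece of $A$ satisfies $\rank(Q-Q^T)\le r$.
\end{enumerate}
\end{definition}

Already $\cP_0$ contains the minimization of a convex quadratic plus an $\ell_1$ norm over the saddle points of a matrix game. For a problem in $\cP_r$, put $A^g=A+\partial\varphi+N_K$, where $N_K$ is the normal cone. Then $J^g_\la=(I+\la A^g)^{-1}$. For $\ep>0$, the operator $F_\ep=B+\ep A^g$ is maximal monotone with domain $K$, and for $z\in K$,
\begin{equation}\label{vi}
v\in F_\ep z\iff f(z,y)+\ep g(z,y)\ge\langle v,y-z\rangle,\quad\forall y\in K.
\end{equation}
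Since $K$ is compact, $F_\ep^{-1}(0)$ is non-empty, closed and convex.

\begin{definition}
Positive sequences $\{\la_n\}$, $\{\be_n\}$ are \emph{admissible} if $\be_n$ is non-decreasing, $\be_n\to\infty$ and $\kappa:=L\sup_n\la_n\be_n<1$. We write
\[
\ga_n=\la_n\be_n,\qquad \ep_n=1/\be_n,\qquad \mu=(1-\kappa^2)/2 .
\]
\end{definition}

In this notation, \eqref{crit} says that $\sum\ga_n\ep_n=\sum\ga_n^2\ep_n^r=\infty$. We need five known results.

\begin{lemma}[\cite{Min,Mor}]\label{lem:mm}
If $R:\R^d\to\R^d$ is firmly non-expansive, then $R^{-1}-I$ is maximal monotone. If $R$ is also the gradient of a convex function, then $R^{-1}-I$ is the subdifferential of a proper lower semicontinuous convex function.
\end{lemma}

For a maximal monotone $T$ and $u\in\dom T$, let $|Tu|=\min\{\|w\|:w\in Tu\}$.

\begin{lemma}[{\cite[Theorems 3.1 and 3.2]{Bre}}]\label{lem:orbit}
Let $T$ be the subdifferential of a proper lower semicontinuous convex function, and let $u_0\in\dom T$. There is a unique Lipschitz curve $u:[0,\infty)\to\dom T$, called an orbit of $T$, with $u(0)=u_0$ and $-\dot u\in Tu$ almost everywhere. It satisfies $\|\dot u\|\le|Tu_0|$ almost everywhere. If $0\in Tu^*$, then $|Tu(s)|\le\|u_0-u^*\|/s$ for all $s>0$.
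\end{lemma}

\begin{lemma}[\cite{Rob}]\label{lem:rob}
If a piecewise affine map $h$ has a zero, then for each bounded set there is $C$ such that $\dist(y,h^{-1}(0))\le C\|h(y)\|$ on that set.
\end{lemma}

\begin{lemma}[\cite{BCR}]\label{lem:sa}
A set defined by a first-order formula in real polynomial inequalities is semialgebraic. A semialgebraic function $h:(0,\ep_0)\to\R$ is $C^1$ and monotone near $0$. If it is positive, then $h(\ep)\ge\ep^J$ near $0$ for some integer $J\ge 0$.
\end{lemma}

\begin{lemma}[{\cite[Chapter II, \S6]{Kat}}]\label{lem:rel}
For Hermitian matrices $H_0,H_1$, the eigenvalues and an orthonormal eigenbasis of $H_0+sH_1$ can be chosen analytic in the real variable $s$.
\end{lemma}

\section{Convergence of the last iterate from discrete perspective}\label{sec3}

In this section we fix a problem in $\cP_r$. We first describe $F_\ep$ as $\ep\to0$, and then study the iterates.

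\subsection{Limits of the penalized operator}

The rank enters through the following lemma.

\begin{lemma}\label{lem:rank}
Let $P,Q$ be monotone matrices and $j\ge0$ an integer. Then
$X(\ep)=\big(I+\ep^{-j}(P+\ep Q)\big)^{-1}$ is rational in $\ep$, with no pole in $[0,\infty)$. If $2j>\rank(Q-Q^T)$, then $X(0)$ is symmetric.
\end{lemma}

\begin{proof}
The first claim holds because $\|X(\ep)\|\le1$ for $\ep>0$. Now let $j\ge1$ and write $X(\ep)=\sum_l\ep^lX_l$. Comparing coefficients in $(P+\ep Q)X=\ep^j(I-X)$ gives
\begin{equation}\label{chain}
PX_0=0,\qquad PX_l+QX_{l-1}=0\quad(1\le l<j),\qquad PX_j+QX_{j-1}=I-X_0 .
\end{equation}
Also $X^T(P+\ep Q)X=\ep^jX^T(I-X)$, so $E:=X_0^T(I-X_0)$ is monotone. The symmetric part of the same identity shows that $(P+P^T)^{1/2}X=O(\ep^{j/2})$ and $(Q+Q^T)^{1/2}X=O(\ep^{(j-1)/2})$. Hence
\begin{equation}\label{skew}
X_l^TP=-(PX_l)^T\ \text{ if }2l<j,\qquad X_l^TQ=-(QX_l)^T\ \text{ if }2l<j-1 .
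\end{equation}
For $1\le l\le m$ with $l+m\le j-1$, relations \eqref{chain} and \eqref{skew} yield
\[
X_l^TQX_m=-X_l^TPX_{m+1}=(PX_l)^TX_{m+1}=-(QX_{l-1})^TX_{m+1}=X_{l-1}^TQX_{m+1}.
\]
Moreover $X_0^TP=0$, so $X_0^TQX_s=X_0^T(PX_{s+1}+QX_s)$. Thus, for $0\le l\le m$, the matrix $X_l^TQX_m$ equals $0$ if $l+m<j-1$, and equals $E$ if $l+m=j-1$.

Consider the skew-symmetric block matrix $\Sigma=\big(X_l^T(Q-Q^T)X_m\big)_{0\le l,m<j}$. By \eqref{skew}, its $(l,m)$ block is $2X_l^TQX_m$ when $2l<j-1$. So the blocks with $l+m<j-1$ vanish. The $j$ blocks with $l+m=j-1$ are $2E$, $E-E^T$ or $-2E^T$, according as $l<m$, $l=m$ or $l>m$.

Suppose that $X_0$ is not symmetric. Then $E-E^T=X_0^T-X_0$ has rank at least $2$. So has $E$, because $\ker E=\ker E^T$ for a monotone matrix. Since $\Sigma$ is block anti-triangular, we get $\rank(Q-Q^T)\ge\rank\Sigma\ge2j$.
\end{proof}

For an integer $j\ge0$ and $\ep>0$, let $R_{j,\ep}=(I+\ep^{-j}F_\ep)^{-1}$. This is a firmly non-expansive map from $\R^d$ to $K$.

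\begin{proposition}\label{prop:lim}
For each $j\ge0$, the following hold.
\begin{enumerate}
\item[(i)] For each $\rho>0$ there is $C$ such that $\|R_{j,\ep}p-R_{j,\ep'}p\|\le C|\ep-\ep'|$ whenever $\|p\|\le\rho$ and $0<\ep,\ep'\le\rho$. Hence $R_j=\lim_{\ep\to0}R_{j,\ep}$ exists, and $T_j=R_j^{-1}-I$ is maximal monotone.
\item[(ii)] $R_j$ is piecewise affine. If $2j>r$, then $T_j$ is the subdifferential of a proper lower semicontinuous convex function.
\item[(iii)] The set $Z_j=T_j^{-1}(0)$ equals $\dom T_{j+1}$, and $W_{j+1}:=\sup_{u\in Z_j}|T_{j+1}u|$ is finite. The sets $Z_0\supset Z_1\supset\cdots$ are non-empty compact convex subsets of $K$, and $Z_1\subset S$.
\item[(iv)] There is $C$ such that $\dist(y,Z_j)\le C|T_jy|$ for $y\in\dom T_j$, and
\[
\dist(y,Z_j)\le C\big(\ep^{-j}\|v\|+\ep\big)\qquad\text{for }v\in F_\ep y,\ 0<\ep\le1 .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
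(i) Let $z=R_{j,\ep}p$, so that
\[
\ep^j(p-z)\in Bz+\ep Az+\ep\partial\varphi(z)+N_K(z).
\]
Fix a finite system of inequalities defining $K$. Let $V$ be the affine subspace on which the inequalities active at $z$ are equalities and the affine terms of $\varphi$ active at $z$ coincide. Let the columns of $U$ be an orthonormal basis of $V-V$. Then $U^TN_K(z)=\{0\}$ and $U^T\partial\varphi(z)=\{U^Tc\}$, where $c$ is the gradient of an active term. Choose pieces of $B$ and $A$ valid at $z$, with linear parts $P$ and $Q$. Applying $U^T$ to the inclusion gives a non-singular linear system for $z\in V$. Its solution is
\begin{equation}\label{piece}
z=G_i(\ep)p+c_i(\ep),\qquad G_i(\ep)=U\big(I+\ep^{-j}U^T(P+\ep Q)U\big)^{-1}U^T .
\end{equation}
Here $i$ ranges over the finitely many choices of active sets and pieces, and $G_i=0$ if $V$ is a point. The function $c_i$ is rational, independent of $p$, and has no pole in $(0,\infty)$. By Lemma \ref{lem:rank}, $G_i$ has no pole in $[0,\infty)$.

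Let $\|p\|\le\rho$. Since $z\in K$ and $\|G_i\|\le1$, an index for which $c_i$ has a pole at $0$ cannot occur below some $\ep_0(\rho)>0$. So the $\ep$-derivative of \eqref{piece} is bounded by one constant $C$ wherever that formula occurs in $(0,\rho]$. The map $\ep\mapsto R_{j,\ep}p$ is continuous, because it is bounded and has a closed graph by \eqref{vi}. Two different rational functions agree at finitely many points only. Hence $(0,\rho]$ splits into finitely many intervals, on each of which one formula holds. This gives the estimate. The limit $R_j$ is firmly non-expansive, so Lemma \ref{lem:mm} applies.

(ii) At each $p$, the continuous map $R_j$ agrees with one of the finitely many affine maps $G_i(0)p+c_i(0)$, where $c_i$ has no pole at $0$. For any two different such maps, choose a hyperplane that contains their coincidence set. On each component of the complement of these hyperplanes, $R_j$ equals a single one of the maps. So $R_j$ is piecewise affine.

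If $2j>r$, every $G_i(0)$ is symmetric, by Lemma \ref{lem:rank} applied to $U^TPU$ and $U^TQU$. A Lipschitz map on $\R^d$ whose Jacobian is symmetric almost everywhere is a gradient, as one sees by mollification. The potential of $R_j$ is convex because $R_j$ is monotone. Now use Lemma \ref{lem:mm}.

(iii) Note that $Z_j$ is the fixed point set of $R_j$, and $\dom T_{j+1}$ is the range of $R_{j+1}$. The point $z=R_{j+1,\ep}p$ satisfies $z=R_{j,\ep}(z+\ep(p-z))$. Letting $\ep\to0$ gives $R_{j+1}p\in Z_j$. Conversely, let $u\in Z_j$, $z_\ep=R_{j,\ep}u$ and $w_\ep=(u-z_\ep)/\ep$. By (i), with $C$ independent of $u$ and of $\ep\le1$,
\begin{equation}\label{approx}
\|z_\ep-u\|\le C\ep,\qquad\|w_\ep\|\le C,\qquad\ep^{j+1}w_\ep\in F_\ep z_\ep .
\end{equation}
Thus $z_\ep=R_{j+1,\ep}(z_\ep+w_\ep)$, and every cluster point of $w_\ep$ as $\ep\to0$ lies in $T_{j+1}u$. This proves the first sentence of (iii), and the stated properties of the sets $Z_j$ follow.

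For $u\in Z_1$, \eqref{approx} and \eqref{vi} give $f(z_\ep,y)+\ep g(z_\ep,y)\ge-C\ep^2$ for all $y\in K$. Letting $\ep\to0$ shows that $u\in S_f$. If $y\in S_f$, then $f(z_\ep,y)\le-f(y,z_\ep)\le0$. Dividing by $\ep$ and letting $\ep\to0$, we get $g(u,y)\ge0$. So $u\in S$.

(iv) By Lemma \ref{lem:rob}, $\dist(y,Z_j)\le C\|y-R_jy\|$ on $K$. By non-expansiveness, $\|y-R_jy\|\le|T_jy|$ and $\|y-R_{j,\ep}y\|\le\ep^{-j}\|v\|$. It remains to use (i).
\end{proof}

The set $Z_\infty=\bigcap_jZ_j$ is non-empty by compactness.

\begin{lemma}\label{lem:inf}
For each $u\in Z_\infty$ there is a $C^1$ curve $z:(0,\ep_0)\to K$ of finite length such that $0\in F_\ep z(\ep)$, and $z(\ep)\to u$ as $\ep\to0$.
\end{lemma}

\begin{proof}
Let $z(\ep)$ be the projection of $u$ onto $F_\ep^{-1}(0)$. By \eqref{vi} and Lemma \ref{lem:sa}, its coordinates are $C^1$ and monotone near $0$. So the curve has finite length near $0$ and a limit $\bar z$. Suppose that $\delta=\|\bar z-u\|/2>0$. For small $\ep$, the semialgebraic function
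\[
h(\ep)=\min\{\|v\|:v\in F_\ep y,\ \|y-u\|\le\delta\}
\]
is positive, and so $h(\ep)\ge\ep^J$ near $0$ for some $J$. But $u\in Z_J$, and \eqref{approx} gives $h(\ep)\le C\ep^{J+1}$. This contradiction shows that $\bar z=u$.
\end{proof}

\subsection{Convergence of the iterates}

Let $\{x_n\}$ and $\{y_n\}$ be generated by \eqref{fbf} from any $x_1\in\R^d$, with admissible parameters. Put $v_n=(x_n-x_{n+1})/\ga_n$. By \eqref{fbf},
\begin{equation}\label{res}
v_n\in F_{\ep_n}y_n,\qquad(1-\kappa)\|x_n-y_n\|\le\ga_n\|v_n\|\le2\|x_n-y_n\| .
\end{equation}
For $m\le n$, we define the $1$-Lipschitz function
\[
\mathcal E_{m,n}(z)=\Big(\|x_n-z\|^2+\mu\sum_{i=m}^{n-1}\|x_i-y_i\|^2\Big)^{1/2}.
\]
From now on, constants $C$ may depend on the problem, the parameters and the order $j$, but not on iteration indices or comparison points.

\begin{proposition}\label{prop:est}
Let $m\le n$, and let all sums run over $m\le i<n$.
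\begin{enumerate}
\item[(i)] If $\hat w_i\in F_{\ep_i}z_i$ for $m\le i\le n$, then
\[
\mathcal E_{m,n}(z_n)\le\|x_m-z_m\|+\sum\big(\|z_{i+1}-z_i\|+\mu^{-1/2}\ga_i\|\hat w_i\|\big).
\]
\item[(ii)] Let $j\ge1$, $\tau_i=\ga_i\ep_i^j$, $w\in T_jz$ and $\|w\|\le W_j$. Then
\begin{equation}\label{W1}
\mathcal E_{m,n}(z)\le\|x_m-z\|+C\ep_m+C\sum\tau_i(\|w\|+\ep_i).
\end{equation}
If also $\sum\tau_i\le2$ and $\Delta\ge\ep_m+\max_{m\le i\le n}\|x_i-z\|+\|w\|\sum\tau_i$, then
\begin{equation}\label{W2}
\|x_n-z\|^2\le\|x_m-z\|^2-2\sum\tau_i\langle w,x_i-z\rangle+C\ep_m\Delta .
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
(i) We start from the identity
\[
\|x_{i+1}-z_i\|^2=\|x_i-z_i\|^2-2\ga_i\langle v_i,y_i-z_i\rangle-\|x_i-y_i\|^2+\|x_{i+1}-y_i\|^2 .
\]
The last two terms add up to at most $-2\mu\|x_i-y_i\|^2$. By monotonicity, $\langle v_i,y_i-z_i\rangle\ge\langle\hat w_i,y_i-z_i\rangle$. Young's inequality now gives
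\begin{equation}\label{step}
\|x_{i+1}-z_i\|^2+\mu\|x_i-y_i\|^2\le\|x_i-z_i\|^2-2\ga_i\langle\hat w_i,x_i-z_i\rangle+\mu^{-1}\ga_i^2\|\hat w_i\|^2 .
\end{equation}
The right side is at most $(\|x_i-z_i\|+\mu^{-1/2}\ga_i\|\hat w_i\|)^2$. Hence $\mathcal E_{m,i+1}(z_i)\le\mathcal E_{m,i}(z_i)+\mu^{-1/2}\ga_i\|\hat w_i\|$, and (i) follows by induction.

(ii) Take $z_i=R_{j,\ep_i}(z+w)$, $w_i=z+w-z_i$ and $\hat w_i=\ep_i^jw_i\in F_{\ep_i}z_i$. Since $\ep_i$ is non-increasing, Proposition \ref{prop:lim}(i) gives
\[
\|z_i-z\|=\|w_i-w\|\le C\ep_i,\qquad\sum\|z_{i+1}-z_i\|\le C\ep_m .
\]
So (i) implies \eqref{W1}. For \eqref{W2}, add the inequalities \eqref{step}. All distances $\|x_i-z_l\|$ with $m\le i,l\le n$ are at most $C\Delta$. Thus $\sum(\|x_{i+1}-z_i\|^2-\|x_i-z_i\|^2)$ differs from $\|x_n-z\|^2-\|x_m-z\|^2$ by at most $C\ep_m\Delta$. Next,
\[
\sum\tau_i\,\big|\langle w_i,x_i-z_i\rangle-\langle w,x_i-z\rangle\big|\le C\ep_m(\Delta+\|w\|)\sum\tau_i\le C\ep_m\Delta .
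\]
Finally, $\tau_i\|w_i\|\le C\ep_m$ because $j\ge1$, and $\sum\tau_i\|w_i\|\le C\Delta$. So $\sum\tau_i^2\|w_i\|^2\le C\ep_m\Delta$.
\end{proof}

The next lemma says that the iterates follow the orbits of $T_j$ when time is measured by $\sum\ga_i\ep_i^j$.

\begin{lemma}\label{lem:follow}
Let $2j>r$, $\tau_i=\ga_i\ep_i^j$ and $\sum_i\tau_i=\infty$. Let $u(\cdot)$ be an orbit of $T_j$, let $0<\ell\le1$, and let
\[
\Delta\ge\ep_m+\|x_m-u(0)\|+\ell\,|T_ju(0)| .
\]
Then there is $n\ge m$ with $\sum_{i=m}^{n-1}\tau_i\le2\ell$ and
\[
\|x_n-u(\ell)\|\le\|x_m-u(0)\|+C\ep_m^{1/3}\Delta^{2/3}.
\]
\end{lemma}

\begin{proof}
Put $\nu=|T_ju(0)|$, so that $\|\dot u\|\le\nu\le W_j$. Let $t_n=\sum_{i=m}^{n-1}\tau_i$, let $\xi(t)=x_n$ for $t_n\le t<t_{n+1}$, and let $\Phi(t,s)=\|\xi(t)-u(s)\|^2$. By \eqref{W1} with $z=u(0)$,
\begin{equation}\label{apriori}
\Phi(t,s)^{1/2}\le\|x_m-u(0)\|+C\big(\ep_m+(t+s)\nu\big)\le C\Delta,\qquad t,s\in[0,2\ell].
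\end{equation}
Apply \eqref{W2} with $z=u(s)$, $w=-\dot u(s)$ and $C\Delta$ in place of $\Delta$. Since $\partial_s\Phi=-2\langle\dot u(s),\xi(t)-u(s)\rangle$, we get, for almost every $s\le2\ell$ and all $0\le t'\le t''\le2\ell$,
\begin{equation}\label{double}
\Phi(t'',s)-\Phi(t',s)+\int_{t'}^{t''}\partial_s\Phi(t,s)\,dt\le C\ep_m\Delta .
\end{equation}
Here the integral differs from the sum in \eqref{W2} by two incomplete steps. Each contributes at most $C\tau_i\nu\Delta\le C\ep_m\Delta$.

Let $\theta=(\ep_m/\Delta)^{1/3}\le1$ and $h=\theta\ell$. For $0\le\rho\le\ell$, let $\Psi(\rho)$ be the mean of $\Phi$ over the square $[\rho,\rho+h]^2$. This function is Lipschitz. By \eqref{double}, for almost every $\rho$,
\[
h^2\Psi'(\rho)=\int_\rho^{\rho+h}\Big(\Phi(\rho+h,s)-\Phi(\rho,s)+\int_\rho^{\rho+h}\partial_s\Phi(t,s)\,dt\Big)ds\le Ch\ep_m\Delta .
\]
Hence $\Psi(\ell)\le\Psi(0)+C\theta^2\Delta^2$. By \eqref{apriori}, $\Psi(0)^{1/2}\le\|x_m-u(0)\|+C\theta\Delta$. So some $(t,s)\in[\ell,\ell+h]^2$ satisfies $\|\xi(t)-u(s)\|\le\|x_m-u(0)\|+C\theta\Delta$. As $\|u(s)-u(\ell)\|\le h\nu\le\theta\Delta$, the index $n$ with $t_n\le t<t_{n+1}$ is as required.
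\end{proof}

\begin{theorem}\label{thm:conv}
Suppose that the parameters are admissible and satisfy \eqref{crit}. Then, for every problem in $\cP_r$ and every $x_1$, the sequences $\{x_n\}$ and $\{y_n\}$ converge to the same point of $S$.
\end{theorem}

\begin{proof}
Let $q$ be the supremum of the integers $j$ with $\sum\ga_n\ep_n^j=\infty$. Then $1\le q\le\infty$, and so $Z_q\subset S$. For each $u\in Z_q$ there are numbers $\delta_m\to0$ such that
\[
\mathcal E_{m,n}(u)\le\|x_m-u\|+\delta_m\qquad\text{for all large $m$ and all }n\ge m .
\]
For finite $q$, this is \eqref{W1} with $j=q$ and $w=0$, because $\sum\ga_n\ep_n^{q+1}<\infty$. For $q=\infty$, use Proposition \ref{prop:est}(i) with $\hat w_i=0$ and $z_i=z(\ep_i)$ from Lemma \ref{lem:inf}. Consequently $\lim\|x_n-u\|$ exists for each $u\in Z_q$, and $\sum\|x_n-y_n\|^2<\infty$. It now suffices to show that the compact set $\Omega$ of cluster points of $\{x_n\}$ meets $Z_q$.

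By \eqref{res}, $\sum\ga_n^2\|v_n\|^2<\infty$. Since $\sum\ga_n^2\ep_n^r=\infty$, we have $\ep_n^{-r/2}\|v_n\|\to0$ along a subsequence. By Proposition \ref{prop:lim}(iv), $\Omega$ meets $Z_{r/2}$.

Let $j$ be an integer with $r/2<j\le q$, and suppose that $u_0\in\Omega\cap Z_{j-1}$. Then $u_0\in\dom T_j$. Let $u(\cdot)$ be the orbit of $T_j$ that starts there. Apply Lemma \ref{lem:follow} with $\ell=1$ along a subsequence of $\{x_n\}$ that tends to $u_0$. It shows that $u(1)\in\Omega$, and by induction $u(l)\in\Omega$ for every positive integer $l$. Lemma \ref{lem:orbit} and Proposition \ref{prop:lim}(iv) give $\dist(u(l),Z_j)\le C/l$. Thus $\Omega$ meets $Z_j$. By induction on $j$, and by compactness when $q=\infty$, the set $\Omega$ meets $Z_q$.
\end{proof}

\subsection{Rate of convergence}

\begin{theorem}\label{thm:rate}
Let $q=\max\{r,1\}$, $0<b<1/q$ and $0<\ga<1/L$. Choose
\[
\be_n=n^a,\qquad\la_n=\ga n^{-a},\qquad a=\frac{1+b}{q+1}.
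\]
Then, for every problem in $\cP_r$ and every $x_1$, there is $\bar x\in S$ with $\|x_n-\bar x\|=O(n^{-b})$.
\end{theorem}

\begin{proof}
We have $b<a<1/q$, so Theorem \ref{thm:conv} provides the limit $\bar x$. We claim that there is $c_0$ with the following property for all large $m$:
\begin{equation}\label{halve}
D:=\dist(x_m,Z_q)\ge m^{-b}\ \Longrightarrow\ \dist(x_n,Z_q)\le D/2\ \text{ for some }n\in[m,m+c_0m^{aq}].
\end{equation}
Let $N\ge1$ be a number to be fixed later, and put $c_0=(2+8q/\ga)N$. The constants $C$ below do not depend on $N$, and $m$ is taken large after $N$. Then $\mathcal I=[m,m+c_0m^{aq}]$ lies in $[m,3m/2]$, and $\ep_m/D\le m^{b-a}$ is small. Let $u^*$ be the projection of $x_m$ onto $Z_q$. By \eqref{W1} with $j=q$ and $w=0$,
\begin{equation}\label{twoD}
\mathcal E_{m,n}(u^*)\le D+C(1+c_0)\ep_m\le2D,\qquad n\in\mathcal I .
\end{equation}
So one of the first $\lceil Nm^{aq}\rceil$ indices $n\ge m$ has $\|x_n-y_n\|^2\le CD^2\ep_m^q/N$. Since $q\ge r$, \eqref{res} and Proposition \ref{prop:lim}(iv) give, for this index,
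\begin{equation}\label{first}
\dist(x_n,Z_{r/2})\le CD/\sqrt N .
\end{equation}

Next, let $r/2<j\le q$ and $n\in\mathcal I$. We shall find $n'$ such that
\begin{equation}\label{climb}
0\le n'-n\le8Nm^{aq}/\ga,\qquad\dist(x_{n'},Z_j)\le\dist(x_n,Z_{j-1})+CD/N .
\end{equation}
Let $u(\cdot)$ be the orbit of $T_j$ that starts at the projection of $x_n$ onto $Z_{j-1}$. As $u^*\in Z_{j-1}$, both $\|x_n-u(0)\|$ and $\|u(0)-u^*\|$ are at most $2D$, by \eqref{twoD}. Also $u^*\in Z_j$, so Lemma \ref{lem:orbit} gives $|T_ju(s)|\le2D/s$. Put
\[
s_0=0,\qquad s_1=\min\{D,1\},\qquad s_{l+1}=s_l+\min\{s_l,1\}\quad(l\ge1),
\]
and stop at the first term $\bar s\ge N$. There are $O(N+\log m)$ steps, and $\bar s\le2N$. In each step, $(s_{l+1}-s_l)|T_ju(s_l)|\le(W_j+2)D$.

Apply Lemma \ref{lem:follow} successively on the intervals $[s_l,s_{l+1}]$. As long as the added errors total at most $D$, we may take $\Delta=(W_j+6)D$, and each application adds at most $Cm^{(b-a)/3}D$. For large $m$, the total is therefore at most $D/N$. We reach an index $n'$ with
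\[
\|x_{n'}-u(\bar s)\|\le\dist(x_n,Z_{j-1})+D/N,\qquad\sum_{i=n}^{n'-1}\ga\ep_i^j\le4N .
\]
By Proposition \ref{prop:lim}(iv), $\dist(u(\bar s),Z_j)\le CD/N$. Moreover $\ep_i^j\ge m^{-aq}/2$ for $i\le2m$. For large $m$ this forces $n'\le2m$, and then $n'-n\le8Nm^{aq}/\ga$. This proves \eqref{climb}.

Start from \eqref{first} and use \eqref{climb} for $j=r/2+1,\dots,q$. The indices stay in $\mathcal I$, and the last one has $\dist(x_n,Z_q)\le CD/\sqrt N$. A large $N$ gives \eqref{halve}.

The sequence $\{x_n\}$ is bounded, and $m^{aq}\log m=o(m)$. Hence $O(\log m)$ applications of \eqref{halve} produce $n\in[m,2m]$ and $u\in Z_q$ with $\|x_n-u\|\le m^{-b}$. For all $n'\ge2m$, \eqref{W1} gives
\[
\|x_{n'}-u\|\le m^{-b}+Cm^{-a}+C\sum_{i\ge m}i^{-a(q+1)}\le Cm^{-b}.
\]
The same bound holds for $\|\bar x-u\|$, and the theorem follows.
\end{proof}

\section{Convergence of the trajectory from continuous perspective}\label{sec4}

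We turn to the dynamical system of \cite{MGV},
\begin{equation}\label{dyn}
\begin{cases}
y(t)=J^g_{\la(t)}\big(x(t)-\la(t)\be(t)Bx(t)\big),\\
\dot x(t)=y(t)-x(t)+\la(t)\be(t)\big(Bx(t)-By(t)\big).
\end{cases}
\end{equation}

\begin{definition}
Positive functions $\la,\be$ on $[0,\infty)$ are \emph{admissible} if $\la$ is measurable, $\be$ is locally absolutely continuous and non-decreasing, $\be(t)\to\infty$ and $\kappa:=L\sup\la\be<1$. As before, $\ga=\la\be$, $\ep=1/\be$ and $\mu=(1-\kappa^2)/2$.
\end{definition}

For a problem in $\cP_r$, the vector field of \eqref{dyn} is measurable in $t$. Uniformly in $t$, it is Lipschitz in $x$ and bounded on bounded sets. So each $x(0)$ determines a unique locally absolutely continuous trajectory on $[0,\infty)$. The counterpart of \eqref{crit} is
\begin{equation}\label{critc}
\int_0^\infty\la\,dt=\infty\qquad\text{and}\qquad\int_0^\infty\la^2\be^{2-r}\,dt=\infty .
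\end{equation}

\begin{theorem}\label{thm:cts}
Suppose that $\la,\be$ are admissible and satisfy \eqref{critc}. Then, for every problem in $\cP_r$ and every $x(0)$, both $x(t)$ and $y(t)$ converge to the same point of $S$.
\end{theorem}

\begin{proof}
We verify the estimates on which Theorem \ref{thm:conv} rests. With $v=-\dot x/\ga$, relation \eqref{res} holds almost everywhere. Also $2\langle\dot x,x-y\rangle\le-2(1-\kappa)\|x-y\|^2\le-2\mu\|x-y\|^2$. Let $z(t)$ be locally absolutely continuous, and let $\hat w(t)\in F_{\ep(t)}z(t)$ be continuous. Monotonicity and Young's inequality give, in place of \eqref{step},
\begin{equation}\label{stepc}
\frac{d}{dt}\|x-z\|^2+\mu\|x-y\|^2\le-2\langle\dot z+\ga\hat w,x-z\rangle+\mu^{-1}\ga^2\|\hat w\|^2 .
\end{equation}
Fix $s$ and a number $\delta>\mu^{-1}\sup_{t\ge s}\ga\|\hat w\|$, and put
\[
e(t)=\Big(\delta^2+\|x(t)-z(t)\|^2+\mu\int_s^t\|x-y\|^2\Big)^{1/2}.
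\]
By \eqref{stepc}, $\dot e\le\|\dot z\|+2\ga\|\hat w\|$. So
\[
e(t)\le\|x(s)-z(s)\|+\delta+\int_s^t\big(\|\dot z\|+2\ga\|\hat w\|\big).
\]
This replaces Proposition \ref{prop:est}(i). For the curve of Lemma \ref{lem:inf}, we have $\hat w=0$ and may let $\delta\to0$. For the curves $R_{j,\ep(t)}(z+w)$ used in Proposition \ref{prop:est}(ii), we may take $\delta=C\ep(s)$. Hence \eqref{W1} holds with integrals in place of sums. So does \eqref{W2}, on integrating \eqref{stepc} and using the same three error bounds.

The proof of Lemma \ref{lem:follow} uses the iterates only through \eqref{W1} and \eqref{W2}. It therefore applies with $\xi$ equal to $x$ reparametrized by $\int\ga\ep^j$.

Now let $q$ be the supremum of the integers $j$ with $\int\ga\ep^j=\infty$. As in Theorem \ref{thm:conv}, $\|x(t)-u\|$ converges for each $u\in Z_q$, and $\int\ga^2\|v\|^2<\infty$. By \eqref{critc}, $\ep^{-r/2}\|v\|\to0$ along some times $t_l\to\infty$ at which \eqref{res} holds. Along them $\|x-y\|\to0$, so the cluster set of $x$ meets $Z_{r/2}$. The last paragraph of the proof of Theorem \ref{thm:conv} shows that it meets $Z_q$. Thus $x(t)\to\bar x\in S$.

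Finally, the definition of $y(t)$ gives $\la g(y,\bar x)+\langle y-x+\ga Bx,\bar x-y\rangle\ge0$. Since $\langle B\bar x,y-\bar x\rangle\ge0$, it follows that
\[
\|y-\bar x\|^2\le\la g(y,\bar x)+2\|x-\bar x\|\,\|y-\bar x\| .
\]
The right side tends to $0$, because $y(t)\in K$ and $\la(t)\to0$.
\end{proof}

\section{Lower Bounds from Bilinear Saddle Point Problems}\label{sec5}

We call a problem in $\cP_r$ \emph{bilinear} if $K=[-1,1]^d$, $\varphi=0$, and the coordinates split as $x=(u,v)$ so that
\[
Bx=(Mv,-M^Tu),\qquad Ax=(A_1u,A_2v),
\]
with $A_1,A_2$ affine. One of the two groups may be empty. Then $S_f$ is the set of saddle points of $u^TMv$ on $K$, and we are in the setting of \cite[Section 5]{MGV}.

Here is the main construction. For $k\ge1$, let $e_1,\dots,e_{2k}$ be the standard basis of $\R^{2k}$, let $E_l=e_le_{l+1}^T-e_{l+1}e_l^T$, and put
\[
P=E_2+E_4+\dots+E_{2k-2},\qquad Q=E_1+E_3+\dots+E_{2k-1}.
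\]
For $\eta>0$, the problem $\mathcal C(k,\eta)$ has
\[
K=[-1,1]^{2k},\qquad B=LP,\qquad A=L\eta Q,\qquad\varphi=0 .
\]
Give the coordinate pairs $(1,2),(3,4),\dots$ alternately to $u$ and to $v$. Then $P$ only couples the two groups and $Q$ acts within each, so this is a bilinear problem in $\cP_{2k}$. Since $f(x,y)=\langle Bx,y\rangle$, we have $S_f=K\cap\ker P$, and $\ker P$ is the plane spanned by $e_1$ and $e_{2k}$. If $k=1$, the same reasoning for $g$ gives $S=\{0\}$. If $k\ge2$, then $Q$ maps this plane into its orthogonal complement, so $S=S_f$.

\begin{proposition}\label{prop:chain}
Let the parameters be admissible, and suppose that $k$ is the least positive integer with $\sum\ga_n^2\ep_n^{2k}<\infty$. For all sufficiently small $\eta$, the iterates of $\mathcal C(k,\eta)$ from $x_1=e_1/2$ do not converge to a point of $S$. If $k\ge2$, their cluster set is a circle of positive radius in $S$. The same holds for \eqref{dyn}, with an integral in place of the series.
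\end{proposition}

\begin{proof}
Let $\Lambda(s)=P+sQ$ and $s_n=\eta\ep_n$. First run \eqref{fbf} without the constraint $K$. The derivation of \eqref{step} still applies, with $z_i=\hat w_i=0$. It shows that $\|x_n\|$ is non-increasing and that $\mu\sum\|x_n-y_n\|^2\le1/4$. Also $\|y_n\|\le\|x_n-\ga_nBx_n\|\le1$. So $y_n\in K$, these are also the constrained iterates, and
\[
x_{n+1}=x_n-L\ga_n\Lambda(s_n)y_n .
\]

The matrix $\Lambda(s)$ is skew-symmetric and tridiagonal, with superdiagonal $s,1,s,\dots,1,s$. Hence $\det\Lambda(s)=s^{2k}$. At $s=0$ it has a double eigenvalue $0$, and its other eigenvalues are $\pm\ii$. By Lemma \ref{lem:rel}, there is an analytic unit vector $\psi(s)\in\mathbb C^{2k}$ with
\[
\Lambda(s)\psi(s)=\ii\omega(s)\psi(s),\qquad\omega(s)/s^k\to1\ \text{ as }s\downarrow0 .
\]
For small $s>0$, the vectors $\psi(s)$ and $\overline{\psi(s)}$ belong to different eigenvalues, so they are orthogonal. By continuity, $x\mapsto\sqrt2\,\psi(0)^*x$ is an isometry of the real plane $\ker P$ onto $\mathbb C$, and it vanishes on $(\ker P)^\perp$.

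Put $\zeta_n=\psi(s_n)^*x_n$ and $\alpha_n=L\ga_n\omega(s_n)$. Since $\psi^*\Lambda=\ii\omega\psi^*$, we have $\psi(s_n)^*x_{n+1}=\zeta_n-\ii\alpha_n\psi(s_n)^*y_n$. Therefore
\begin{equation}\label{phase}
\big|\zeta_{n+1}-\exp(-\ii\alpha_n)\zeta_n\big|\le\alpha_n^2+\alpha_n\|x_n-y_n\|+C(s_n-s_{n+1}).
\end{equation}
For small $\eta$ we have $\sum\alpha_n^2\le C\eta^{2k}$, with constants independent of $\eta$. By the Cauchy--Schwarz inequality, the right sides of \eqref{phase} add up to at most $C\eta$. Thus $\zeta_n\exp(\ii\sum_{l<n}\alpha_l)$ converges to a number $\zeta_\infty$ with $|\zeta_\infty-\zeta_1|\le C\eta$. As $\eta\to0$, $|\zeta_1|$ tends to $1/\sqrt8$. So $\zeta_\infty\ne0$ for small $\eta$. For $k=1$ this shows that $x_n\not\to0$, as required.

Let $k\ge2$. By minimality, $\sum\ga_n^2\ep_n^{2k-2}=\infty$. Since $2k-2\ge k$ and $\ga_n,\ep_n$ are bounded, it follows that $\sum\alpha_n=\infty$ and $\sum\ga_n^2=\infty$. As $\alpha_n\to0$, the cluster set of $\{\zeta_n\}$ is the whole circle of radius $|\zeta_\infty|$. Further, $\dist(x_n,\ker P)^2=\|x_n\|^2-2|\psi(0)^*x_n|^2$ converges. Its limit is $0$, because $\sum\ga_n^2\|\Lambda(s_n)y_n\|^2<\infty$ by \eqref{res}, so that $Px_n\to0$ along a subsequence. Hence the cluster set of $\{x_n\}$ is a circle in $K\cap\ker P=S$.

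For \eqref{dyn}, use \eqref{stepc} instead of \eqref{step}. Then $\dot x=-L\ga\Lambda(s)y$, and \eqref{phase} becomes $|\dot\zeta+\ii\alpha\zeta|\le\alpha\|x-y\|+C|\dot s|$. The rest is unchanged.
\end{proof}

We also need a planar problem. Identify $\R^2$ with $\mathbb C$, and take $K=[-1,1]^2$, $Bx=\ii Lx$ and the constant map $Ax=-\ii L\eta$, where $\eta\ge0$. This is a bilinear problem in $\cP_0$ with $S=S_f=\{0\}$. Put $\kappa_n=L\ga_n$ and $z_n=\eta\ep_n$. As long as the following points $y_n$ lie in $K$, the iterates are
\begin{equation}\label{plane}
y_n-z_n=(1-\ii\kappa_n)(x_n-z_n),\qquad x_{n+1}-z_n=(1-\ii\kappa_n-\kappa_n^2)(x_n-z_n).
\end{equation}
Note that $|1-\ii\kappa_n-\kappa_n^2|^2=1-\kappa_n^2+\kappa_n^4\in[3/4,1]$.

\begin{theorem}\label{thm:iff}
For admissible parameters, the following are equivalent:
\begin{enumerate}
\item[(a)] condition \eqref{crit} holds;
\item[(b)] for every problem in $\cP_r$ and every $x_1\in K$, the iterates converge to a point of $S$;
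\item[(c)] the same holds for every bilinear problem in $\cP_r$ of dimension at most $\max\{r,2\}$.
\end{enumerate}
The same equivalence holds for the system \eqref{dyn} and condition \eqref{critc}.
\end{theorem}

\begin{proof}
By Theorems \ref{thm:conv} and \ref{thm:cts}, it remains to show that (c) fails when (a) does. If $r\ge2$, divergence of the second series in \eqref{crit} implies divergence of the first. So $\sum\ga_n^2\ep_n^r<\infty$, and Proposition \ref{prop:chain} applies with some $k\le r/2$.

Let $r=0$. If $\sum\ga_n^2<\infty$, use \eqref{plane} with $\eta=0$ and $x_1=1/2$. Then $|y_n|\le1$, and $|x_n|^2=\frac14\prod_{l<n}(1-\kappa_l^2+\kappa_l^4)$ has a positive limit. If $\sum\la_n<\infty$, take $B=0$, $A\equiv\eta e_1$ and $x_1=0$ on the square, with $\eta>0$ small. Then $x_n=-\eta e_1\sum_{l<n}\la_l$ stays near $0$, whereas $S$ is the left edge of the square.

For \eqref{dyn}, the same problems work. The two planar ones give $\dot x=-(\ii L\ga+L^2\ga^2)x$ and $\dot x=-\eta\la e_1$, respectively.
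\end{proof}

\begin{theorem}\label{thm:low}
Let the parameters be admissible, and let $b>0$. Suppose that for every bilinear problem in $\cP_r$ of dimension at most $\max\{r,2\}$ and every $x_1\in K$, there is $\bar x\in S$ with $\|x_n-\bar x\|=O(n^{-b})$. Then $b\le1/\max\{r,1\}$.
\end{theorem}

\begin{proof}
Let $q=\max\{r,1\}$. By Theorem \ref{thm:iff} and the boundedness of $\ga_n$, we have $\sum\ga_n\ep_n^q=\infty$. Use \eqref{plane} with $x_1=0$ and $\eta=\be_1/4$. Then $z_n$ decreases from $1/4$, and by induction $|x_n-z_n|\le1/2-z_n$ and $|y_n|\le1$. So \eqref{plane} holds for all $n$, and it gives
\[
\operatorname{Im}(x_{n+1}-x_n)\ge\kappa_n(z_n-2|x_n|).
\]
By assumption, $|x_n|\le cn^{-b}$ for some $c$. Among the indices $m\le n<2m$, those with $z_n>4cm^{-b}$ form an initial segment. On it $\kappa_nz_n\le2\operatorname{Im}(x_{n+1}-x_n)$, and the right sides telescope to at most $4cm^{-b}$. Hence
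\[
\sum_{n=m}^{2m-1}\kappa_nz_n^q\le4cm^{-b}+(4c)^qm^{1-bq}.
\]
If $b>1/q$, summing over $m=1,2,4,\dots$ gives $\sum\ga_n\ep_n^q<\infty$, a contradiction.
\end{proof}

In $\R^d$, a skew-symmetric matrix has rank at most $2\lfloor d/2\rfloor$. Also, a problem can be padded with coordinates on which $A$ and $B$ vanish. Theorems \ref{thm:rate}, \ref{thm:iff} and \ref{thm:low} therefore give the following.

\begin{corollary}
Let $d\ge2$ and $r=2\lfloor d/2\rfloor$. Consider all problems of $\cP_r$ in $\R^d$, and all starting points in $K$. For $a>0$ and $0<\ga<1/L$, the parameters $\be_n=n^a$, $\la_n=\ga n^{-a}$ always give convergence to a solution if and only if $a\le1/r$. The supremum of the $b$ for which some admissible parameters always give an error $O(n^{-b})$ is $1/r$.
\end{corollary}

In infinite dimension, a single problem excludes every power of $n$.

\begin{corollary}\label{cor:l2}
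There are a compact convex set $K\subset\ell^2$, bounded skew-adjoint operators $A,B$ with $\|B\|\le L$, and $x_1\in K$ with the following property. For $g(x,y)=\langle Ax,y-x\rangle$ and admissible parameters, the iterates \eqref{fbf} converge weakly to a point of $S$ if and only if $\sum\la_n^2\be_n^{-p}=\infty$ for every $p\ge0$.
\end{corollary}

\begin{proof}
Take the direct sum of the problems $\mathcal C(k,1/m)$ over all $k,m\ge1$, with each cube and its starting point $e_1/2$ scaled by $2^{-k-m}$. The iteration and the sets $S_f$ and $S$ split into blocks, and each block is a scaled copy of the original. If one of the series converges, Proposition \ref{prop:chain} provides a block that does not converge to a solution. Otherwise each block converges to a solution by Theorem \ref{thm:conv}. The $(k,m)$ block of $x_n$ has norm at most $2^{-k-m}$, so the whole sequence then converges in norm.
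\end{proof}

We close with the smallest case in which the Br\'ezis--Lions condition is not enough.

\begin{example}
Let $L=1$ and $u,v\in[-1,1]^2$. Take the game $u_2v_1$ on the lower level, and
\[
A_1u=\eta(u_2,-u_1),\qquad A_2v=\eta(v_2,-v_1)
\]
on the upper level. This is $\mathcal C(2,\eta)$, and $S=\{(u,v)\in K:u_2=v_1=0\}$. Let $\be_n=n^a$ and $\la_n=n^{-a}/2$, and start from $u=(1/2,0)$, $v=0$. For $0<a\le1/4$, the iterates converge by Theorem \ref{thm:conv}. For $1/4<a\le1/2$ we still have $\sum\la_n^2=\infty$. Yet for small $\eta$, by Proposition \ref{prop:chain}, the pair $(u_1,v_2)$ accumulates at every point of a circle.
\end{example}

\end{document}
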